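\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Two-Moment Proof of the Delay-Energy Lower Bound on Two-Way Relay Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-way relay saves energy by holding a packet until it can be coded with one from the opposite direction, and pays for the saving in delay. For two independent Poisson sources of equal rate, instantaneous transmissions and a finite buffer, Zeng and Chen found the least delay that loss-free Enhanced Network Coding (ENC) can achieve under an average energy constraint. Their proof solves a Markov chain and then a linear program.

We give a proof that does neither. Balancing a quadratic and a cubic function of the backlog yields one identity between delay and energy. Its remainder is a weighted sum of products of consecutive integers. The lower bound holds because the remainder is nonnegative, and the optimal policy makes it vanish. The same identity determines when their formula for a relay with packet loss is exact.
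\end{abstract}

\section{Introduction}

Network coding lets an intermediate node combine packets before forwarding them \cite{Ahlswede}. A wireless relay between two nodes can thereby serve both directions with a single broadcast \cite{Wu}. When arrivals are random, however, a packet may wait a long time for a partner, so energy is saved at the cost of delay.

This trade-off was studied in discrete time by Chen, Letaief and Cao \cite{CLC}. He and Yener \cite{He} analyzed a first-come-first-serve (FCFS) relay, and showed that under equal loads the delay diverges as the energy approaches its minimum. Lyapunov stability arguments were applied in \cite{Cift}. In \cite{Hsu,Moh}, Markov decision processes were used to establish the optimality of threshold policies for a combined transmission and delay cost.

Zeng and Chen \cite{ZC} introduced ENC, a family of continuous-time policies. Their main result, Theorems 9 and 10 of \cite{ZC}, gives the optimal loss-free trade-off curve for symmetric Poisson traffic, together with a policy that attains it. We know of no other proof of this result. Theirs finds the stationary distribution of every policy in product form, evaluates the energy state by state, changes variables to reach a linear program, and solves that program. It also relies on the claim that an optimal policy spends the whole energy budget.

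The proof below needs none of these steps. We record only the backlog at the moments when a packet leaves uncoded. Two moments of this quantity determine the delay and the energy, and they are compared by the inequality
\begin{equation*}
(j-m)(j-m-1)\ge 0\qquad\text{for integers } j,m.
\end{equation*}
The curve and the policy are those of \cite{ZC}, and the tools are classical. Setting a steady-state drift to zero goes back at least to Kingman \cite{Kingman}; see \cite{Miyazawa,ES} for the general method. The displayed inequality is the device behind the Dawson--Sankoff bound \cite{DS}. Our contribution is to combine them into the exact identity \eqref{eq:id}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:analysis} derives the identity. Section~\ref{sec:opt} deduces the main theorem and then treats packet loss. Section~\ref{sec:num} gives two examples, one of which shows that the Poisson assumption cannot be replaced by general renewal arrivals.

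\section{System Model}
\label{sec:model}

Nodes A and B send packets to a relay according to independent Poisson processes, each of rate $\lambda>0$. A transmission by the relay takes no time and costs energy $\varepsilon$. It carries either one uncoded packet or the XOR of one packet from each node. The relay can store $K\ge1$ packets.

An ENC policy consists of probabilities $g_0,\dots,g_K$ and finite rates $f_1,\dots,f_K\ge0$. It acts as follows.
\begin{enumerate}
\item An arrival that finds packets from the other node is coded with one of them and sent at once.
\item Any other arrival joins the queue. If it found $k$ packets there, then with probability $g_k$ the oldest packet is sent uncoded at once. If $k=K$ and nothing is sent, the new packet is lost.
\item While $k\ge1$ packets are stored, a Poisson timer of rate $f_k$ triggers uncoded transmissions of the oldest packet.
\end{enumerate}

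By the first rule, all stored packets come from the same node. Their number $S(t)$, the \emph{backlog}, is a finite Markov chain that can reach $0$ from every state. It therefore has a unique steady state, in which we work throughout. We write $S$ for the steady-state backlog.

The performance measures are those of \cite{ZC}. The loss rate $\xi$ is the fraction of packets lost. The normalized energy $\bar E$ is the energy spent per unit time, divided by $\varepsilon\lambda$. The average delay is given by Little's law,
\begin{equation*}
D=\frac{\mathbb E[S]}{2\lambda},
\end{equation*}
where a lost packet counts as having waited no time.

\section{Delay-Energy Trade-off Analysis}
\label{sec:analysis}

\subsection{Queuing Model}

Split each arrival into two stages. In the first, the packet is coded or joins the queue. The two nodes are equally likely to be its source, so the backlog moves from $k$ to $k+1$ or to $|k-1|$, with probability $1/2$ each. For $k=0$ both values are $1$, as they should be. In the second stage, a packet may be sent uncoded or lost. Between the stages the backlog may momentarily equal $K+1$.

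Call every uncoded departure a \emph{release}, whether it is a transmission under rule 2, a transmission under rule 3, or a loss. A release has \emph{level} $j$ if it lowers the backlog from $j$ to $j-1$. Let $2\lambda u_j$ be the mean number of releases of level $j$ per unit time, and put
\begin{equation*}
u=\sum_j u_j .
\end{equation*}
All sums run over $1\le j\le K+1$. Thus $u$ is the fraction of packets that leave uncoded.

\subsection{Energy Consumption}

\begin{thm}
\label{thm:energy}
Every ENC policy satisfies $\bar E=1+u-2\xi$.
\end{thm}
\begin{IEEEproof}
Packets arrive and leave at rate $2\lambda$. A fraction $1-u$ of them leave in coded pairs and cost $\varepsilon/2$ each. A fraction $u-\xi$ are sent alone and cost $\varepsilon$ each. Hence $\bar E=(1-u)+2(u-\xi)$.
\end{IEEEproof}

\subsection{Delay}

To count packets and their waiting time, we use two functions of the backlog whose mean gains at an arrival are $1$ and $S$.

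\begin{thm}
\label{thm:moments}
Every ENC policy satisfies
\begin{align}
\sum_j (2j-1)\,u_j&=1, \label{eq:m1}\\
\sum_j j(j-1)\,u_j&=2\lambda D. \label{eq:m2}
\end{align}
\end{thm}
\begin{IEEEproof}
For any function $V$ on $\{0,\dots,K+1\}$, the mean of $V(S(t))$ is constant in time. So the mean rate at which $V$ gains in the first stages of arrivals equals the mean rate at which it loses in releases. Arrivals occur at rate $2\lambda$, independently of the past. Dividing both rates by $2\lambda$ gives
\begin{multline*}
\mathbb E\Big[\frac{V(S+1)+V(|S-1|)}{2}-V(S)\Big]\\
=\sum_j\big[V(j)-V(j-1)\big]u_j .
\end{multline*}
For $V(k)=k^2$, the two brackets equal $1$ and $2j-1$. For $V(k)=(k^3-k)/3$, they equal $S$ and $j(j-1)$; this includes $S=0$, since $V(1)=V(0)$.
\end{IEEEproof}

\begin{cor}
For every ENC policy and every integer $m$,
\begin{equation}
2\lambda D=m(1-mu)+\sum_j (j-m)(j-m-1)\,u_j .
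\label{eq:id}
\end{equation}
\end{cor}
\begin{IEEEproof}
Multiply
\begin{equation*}
(j-m)(j-m-1)=j(j-1)-m(2j-1)+m^2
\end{equation*}
by $u_j$, sum over $j$, and use \eqref{eq:m1} and \eqref{eq:m2}.
\end{IEEEproof}

\section{Optimal Delay-Energy Trade-off}
\label{sec:opt}

\subsection{Loss-free Scenario}

\begin{problem}
\label{prob}
Given $\bar E^{max}$, find the minimum $d^*$ of $D$ over all ENC policies with $\xi=0$ and $\bar E\le\bar E^{max}$.
\end{problem}

The following is the main theorem of \cite{ZC}.

\begin{thm}
\label{thm:main}
In the model of Section~\ref{sec:model}, let $e=\bar E^{max}-1$.

(a) If $e<\frac1{2K+1}$, Problem~\ref{prob} is infeasible.

(b) If $\frac1{2K+1}\le e<1$, write $1/e=2m-1+\rho$ with $m\in\{1,\dots,K\}$ and $0<\rho\le2$. Then
\begin{equation}
d^*=\frac{m}{2\lambda}\big[1-(\bar E^{max}-1)\,m\big],
\label{eq:curve}
\end{equation}
and the minimum is attained by
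\begin{equation}
g_k=\begin{cases}0&k<m\\1&k\ge m,\end{cases}
\quad
f_k=\begin{cases}2\lambda/\rho-\lambda&k=m\\0&k\ne m.\end{cases}
\label{eq:policy}
\end{equation}

(c) If $e\ge1$, then $d^*=0$, attained by $g_k\equiv1$.
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:energy}, the energy constraint reads $u\le e$.

(a) No level exceeds $K+1$, so \eqref{eq:m1} gives $1\le(2K+1)u$.

(b) A product of two consecutive integers is nonnegative, so \eqref{eq:id} gives
\begin{equation*}
2\lambda D\ge m(1-mu)\ge m(1-me).
\end{equation*}
Equality holds throughout exactly when $u=e$ and $u_j=0$ for $j\notin\{m,m+1\}$.

Policy \eqref{eq:policy} is loss-free, since $g_K=1$. In steady state it keeps $S\le m$, and it releases packets only while $S=m$. In that state the timer causes releases of level $m$ at rate $f_m$. Arrivals from the node whose packets are stored cause releases of level $m+1$ at rate $\lambda$. So only these two levels occur, and
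\begin{equation*}
u_{m+1}=\frac{\lambda}{\lambda+f_m}\,u=\frac{\rho u}{2}.
\end{equation*}
Now \eqref{eq:m1} reads $1=(2m-1)u+2u_{m+1}=u/e$. Hence $u=e$, and equality holds.

(c) Sending every packet on arrival gives $D=0$ and $u=1$.
\end{IEEEproof}

This completes the proof of the main theorem. In the notation of \cite{ZC}, $k^*=\lfloor(1/e-1)/2\rfloor$, so $m=k^*+1$ unless $1/e$ is an odd integer. At such a corner, $1/e=2m+1$, and the indices $m$ and $m+1$ give the same value in \eqref{eq:curve}. Our choice keeps the timer rate finite there.

The argument gives two further facts. First, the equality condition in (b) describes all optimal policies. Second, Theorems~\ref{thm:energy} and~\ref{thm:moments} never use the parameters $g_k$ and $f_k$. Their proofs apply unchanged to any relay that obeys rule 1, stores at most $K$ packets, cannot foresee arrivals, and is in steady state. Such a relay cannot improve on Theorem~\ref{thm:main}, even if it uses waiting times or the whole past.

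\subsection{Non-loss-free Scenario}

In conventional network coding, $g_k\equiv0$ and $f_k\equiv0$. Every release is then a loss of level $K+1$, so \eqref{eq:m1} gives $\xi=1/(2K+1)$ at once. For a prescribed loss rate we have the following.

\begin{thm}
\label{thm:loss}
Let $\xi>0$ and $e=\bar E^{max}-1+2\xi$. Every ENC policy with loss rate $\xi$ and $\bar E\le\bar E^{max}$ satisfies
\begin{equation}
D\ge\frac{K}{2\lambda}(1-Ke).
\label{eq:loss}
\end{equation}
Some such policy attains equality if and only if
\begin{equation}
\frac1{2K+1}\le e\le\frac{1-2\xi}{2K-1}.
\label{eq:range}
\end{equation}
\end{thm}
\begin{IEEEproof}
Again $u\le e$, so \eqref{eq:id} with $m=K$ gives \eqref{eq:loss}. Equality holds exactly when $u=e$ and only levels $K$ and $K+1$ occur. In that case \eqref{eq:m1} gives
\begin{equation}
2u_{K+1}=1-(2K-1)e.
\label{eq:top}
\end{equation}
Losses have level $K+1$, so $\xi\le u_{K+1}\le e$, which is \eqref{eq:range}.

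Conversely, assume \eqref{eq:range}. Then $2K-1<1/e\le2K+1$, so policy \eqref{eq:policy} for this $e$ has $m=K$, $u=e$, and $u_{K+1}\ge\xi$ by \eqref{eq:top}. Lower $g_K$ to $1-\xi/u_{K+1}$. This leaves the backlog process and every $u_j$ unchanged, and makes the loss rate $\xi$.
\end{IEEEproof}

Theorem 11 of \cite{ZC} gives the right side of \eqref{eq:loss} as the optimum whenever $0\le e-\frac1{2K+1}\le2\xi$. That whole interval lies inside \eqref{eq:range} exactly when $\xi\le\frac1{2K(2K+1)}$, so for larger $\xi$ the stated range is too wide. For example, the formula is negative at $K=2$, $\xi=1/5$, $\bar E^{max}=6/5$.

\section{Numerical Results}
\label{sec:num}

\subsection{Delay-Energy Trade-off for ENC}

For $K=3$, the optimal curve joins the points of Table~\ref{tab} by straight segments. At each corner the timer is off, and the policy is FCFS with a fixed limit on the backlog.

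\begin{table}[tb]
\centering
\caption{Corners of the optimal loss-free curve for $K=3$}
\label{tab}
\begin{tabular}{ccccc}
\hline
Backlog limit & $0$ & $1$ & $2$ & $3$\\
\hline
$\bar E^{max}$ & $2$ & $4/3$ & $6/5$ & $8/7$\\
$2\lambda d^*$ & $0$ & $2/3$ & $6/5$ & $12/7$\\
\hline
\end{tabular}
\end{table}

As a check between corners, take $\bar E^{max}=5/4$. Then $m=2$, $\rho=1$ and $f_2=\lambda$, and \eqref{eq:curve} gives $2\lambda d^*=1$. Solving the chain directly gives probabilities $\frac14,\frac12,\frac14$ for $S=0,1,2$, so indeed $\mathbb E[S]=1$. The transmission rates in these states are $0,\lambda,3\lambda$, so $\bar E=5/4$.

\subsection{Renewal Arrivals}

It is remarked in \cite{ZC} that the results carry over to renewal sources once $\lambda$ is replaced by the long-run rate. This is false in general, which is why Theorem~\ref{thm:main} is stated for the Poisson model in which \cite{ZC} derives it.

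Let A and B be independent stationary renewal processes with gaps uniform on $[2,3]$, so that each has rate $2/5$. Take $K=1$, $g_0=0$, $g_1=1$ and $f_1=0$. A release then requires two consecutive arrivals from the same node. A fixed interval of length $2$ contains at most one arrival from B, and hence contains one with probability $4/5$. So a gap of A contains no arrival from B with probability at most $1/5$, and likewise with the roles reversed. Thus $u\le1/5$. The count in Theorem~\ref{thm:energy} still applies and gives $\bar E\le6/5$ without loss. This is below the threshold $4/3$ of Theorem~\ref{thm:main}(a).

\section{Conclusions}

For symmetric Poisson traffic, the optimal delay-energy trade-off of ENC follows from two balance equations and the sign of $(j-m)(j-m-1)$. The first equation gives the least feasible energy and fixes the timer rate. Together they give the lower bound and its equality cases, without computing a stationary distribution or solving a linear program.

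\end{document}
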